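\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\tp}{\mathbf{t}}

\title{How Much Verification Makes Top Trading Cycles\\ Obviously Strategyproof?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ferraioli and Ventre showed that an obviously strategyproof (OSP) mechanism may have to verify almost all of its $n$ agents, and asked for settings in which few suffice. We prove that top trading cycles (TTC) with a fixed number $m\ge3$ of schools is such a setting. For all capacities and priorities, a randomized OSP mechanism always returns the TTC assignment and verifies $O(n^{1-1/(2m-1)})$ agents in expectation. For housing markets, where every agent owns one seat, the optimal worst-case number is $\Theta(n^{1-1/(m-2)})$: it is attained deterministically, and randomization does not lower its order. In contrast, deferred acceptance can require $n/6$ verified agents with only six schools.
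\end{abstract}

\section{Introduction}
How many reports must a designer check before every participant can see that honesty pays? A mechanism is \emph{obviously strategyproof} (OSP) if, whenever an agent could start to deviate, her worst outcome from staying truthful is no worse than her best outcome from deviating \citep{Li}. Many strategyproof rules have no such implementation. \citet{FV} therefore let the designer verify some agents and fine those who lied. On bounded domains, they show that every rule becomes OSP when all agents are verifiable, and that fines linear in the number $n$ of agents bring the expected number of checks down to a constant. They also give a lower bound of $n-o(n)$ verifiable agents for a public project, and a general approximate mechanism that verifies $n-o(n)$ agents. They leave open in which settings a few verified agents are enough.

Assignment without money is a natural place to look. Top trading cycles (TTC) \citep{SS,AS} is not OSP already with three agents \citep{Li}, and the priorities under which it is OSP are very restrictive \citep{Troyan,MR}. Deferred acceptance \citep{GS} is in a similar position \citep{AG,Thomas}. These results tell us that some verification is needed, but not how much. As far as we know, no sublinear upper bound was available for TTC with general priorities, even with three schools. (\citet{BEKP} also count checks in school choice, but theirs concern claims to priority, and their solution concept is dominance.)

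\paragraph{Our contribution.}
We work in the partial verification model of \citet{FV}. A check reveals whether an agent misreported her ranking, and fines are the only transfers. We require the exact outcome of the rule on every profile. There are $m\ge3$ schools, and asymptotic notation refers to fixed $m$.

We first show that TTC needs only sublinear verification. For all capacities and priorities, $O(n^{1-1/(2m-1)})$ agents suffice in expectation (Theorem~\ref{thm:general}).

Our main result determines the exponent for \emph{housing markets}, in which each agent owns a seat at one of the schools. In the worst such market, the number of agents to verify is
\[
\Theta\bigl(n^{1-1/(m-2)}\bigr).
\]
This is a constant for three schools, $\sqrt n$ for four, and $n^{2/3}$ for five. The upper bound is deterministic (Theorem~\ref{thm:housing}). The lower bound covers all extensive-form mechanisms, including randomized ones that are OSP for every outcome of their coins (Theorem~\ref{thm:lower}). If the gaps between valuations are bounded away from zero, the same quantity is the order of the smallest fine that allows a constant expected number of checks. So, for these markets, we know exactly how far the linear bounds of \citet{FV} on verified agents and on fines can be lowered.

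The savings come from verifying agents who trade \emph{late}. Their reports prove that some schools will stay open for a while, and the mechanism can then promise these schools to agents who trade early. Deferred acceptance admits no comparable savings: we give a housing market with six schools in which it needs $n/6$ verified agents (Proposition~\ref{prop:da}).

\section{Preliminaries}\label{sec:prelim}
A \emph{market} has $n$ agents and $m\ge3$ schools. School $a$ has $q_a\ge1$ seats, where $\sum_a q_a\ge n$, and a public strict priority order over the agents. The \emph{type} $t_i$ of agent $i$ is an arbitrary strict ranking of the schools. It determines her valuation for each school, which lies in $[0,1]$ and agrees with the ranking. We let $\gamma>0$ be the smallest difference, over all agents and types, between the valuations of two schools.

\paragraph{Top trading cycles.}
An \emph{execution} of TTC proceeds in rounds. Every school with a free seat points to the remaining agent of highest priority, and every remaining agent points to her favorite school with a free seat. One cycle is chosen; its agents take seats at the schools they point to, and leave. Distinct cycles are disjoint, and a cycle persists until it is chosen. Hence the order of the choices is immaterial, and a profile $\tp$ determines an assignment $\mu(\tp)$.

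Let $Q_a$ be the list of the $q_a$ agents of highest priority at $a$, in order of priority. In a \emph{housing market} these lists partition the agents. We then call $Q_a$ the \emph{queue} of $a$, and its members the \emph{owners} of $a$. This is the model of \citet{SS} with $m$ kinds of houses and fixed tie-breaking within each kind.

\paragraph{OSP with verification.}
A mechanism is an extensive game form, possibly with chance moves and imperfect information, together with a prescribed strategy for each type. It \emph{implements} a rule if the prescribed strategies produce the outcome of the rule for every profile and every outcome of the coins.

At each terminal history, agent $i$ is checked with some probability $\pi_i$. A checked agent who lied pays a fine of at most $F$, and truthful agents pay nothing. Utility is valuation minus expected fine. The \emph{verified} agents are those with $\pi_i>0$. As in \citet{FV}, this set may depend on the reports and on the coins.

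A mechanism is \emph{$\varepsilon$-OSP} if the following holds for every type, every alternative strategy, and every information set at which that strategy first departs from the prescribed one. The least utility from the prescribed strategy is at least the greatest utility from the alternative, minus $\varepsilon$. Both extremes range over the coins and the strategies of the others that reach the information set. OSP means $0$-OSP. We do not use the weaker notion of OSP in expectation.

\section{Mechanisms with sublinear verification}
In this section we prove our two upper bounds. Both mechanisms check the verified agents with certainty and use $F=1$. We make no claim about their running time.

\begin{theorem}\label{thm:general}
For every market, there is a randomized OSP mechanism that implements TTC and, on every profile, verifies at most $2m^6n^{1-1/(2m-1)}$ agents in expectation.
\end{theorem}

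\begin{theorem}\label{thm:housing}
For every housing market, there is a deterministic OSP mechanism that implements TTC and verifies at most $8m^2(3m^3)^{m+1}n^{1-1/(m-2)}$ agents.
\end{theorem}

\paragraph{A common scheme.}
Our questions adapt the clinch-or-pass moves of \citet{BG}, \citet{Troyan} and \citet{PT}. Agents move one at a time, and may only give answers compatible with their earlier ones. A profile is \emph{consistent} at a history if it agrees with all answers so far. An agent has \emph{reported} if only one of her types agrees with her answers.

At a given history, school $a$ is \emph{safe} for $i$ if, in every consistent profile $\tp$, agent $i$ weakly prefers $\mu_i(\tp)$ to $a$. Let $G_i$ be the set of schools that are safe for $i$. For an integer parameter $T\ge1$, put
\[
r_a=\max_{\tp\text{ consistent}}\bigl|\{i:\mu_i(\tp)=a,\ a\notin G_i\}\bigr|,
\qquad A=\{a:r_a\ge T\}.
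\]
As play proceeds, the sets $G_i$ can only grow, while the numbers $r_a$ and the set $A$ can only shrink. A type of $i$ is \emph{content} if it ranks each school of $A$ weakly below some school of $G_i$.

The scheme asks two kinds of questions. In an \emph{offer}, an agent states her ranking if she is content, and passes otherwise. As long as some unreported agent has a content type that agrees with her answers, such an agent receives an offer. Every offer rules out a type, so this process stops, at a history that we call \emph{quiet}. Thus:
\begin{equation}\label{eq:quiet}
\text{at a quiet history, each unreported $i$ prefers some school of $A$ to all schools of $G_i$.}
\end{equation}
At a quiet history the mechanism \emph{summons} an unreported agent, who must state her ranking, and then resumes the offers. Our two mechanisms differ only in $T$ and in whom they summon. Any coins are tossed publicly at the start.

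Once everybody has reported, the mechanism returns the TTC assignment. At this point $A=\emptyset$. Call an agent \emph{exceptional} if the school $a$ that she receives was not safe for her at the first history of the play with $a\notin A$. The mechanism verifies the summoned agents and the exceptional agents.

\begin{lemma}\label{lem:scheme}
Every mechanism of this form is OSP and implements TTC. There are at most $m(T-1)$ exceptional agents.
\end{lemma}
\begin{proof}
Implementation is immediate. At the first history with $a\notin A$ we have $r_a\le T-1$, which gives the count.

Suppose that $i$ first deviates at a history $v$, and let $A$ and $G_i$ refer to $v$. Staying truthful gives her nonnegative utility and a school at least as good as every school of $G_i$. If she deviates and is verified, her utility is at most $0$.

Suppose that she is not verified and receives $b$. Then the question at $v$ is an offer. Moreover $b\in A\cup G_i$, since otherwise she would be exceptional. If she deviated by passing, her true type is content, so she weakly prefers some safe school to $b$. If she deviated by stating a content type $t'$, we claim that $b\in G_i$. Indeed, if $b\in A$, then $t'$ ranks $b$ weakly below some $g\in G_i$. It also ranks $b$ weakly above $g$, because $g$ is safe, and so $b=g$. In neither case does she beat her worst truthful outcome.
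\end{proof}

\paragraph{Arbitrary priorities.}
Most trades in an execution are soon followed by many trades between the same two schools. A sparse random sample detects these later trades, and they certify that the current cycle will close.

\begin{proof}[\underline{Proof of Theorem~\ref{thm:general}}]
Let $T=1$, so that nobody is exceptional, and let $z=\lfloor n^{1/(2m-1)}\rfloor$. Sample each agent independently with probability $1/z$, and first summon the unreported sampled agents. Then proceed in batches. To form a batch at a quiet history, run TTC for as long as there is a cycle of reported agents, and take the unreported agents to whom the schools then point. There are between $1$ and $m$ of them. Summon them in turn, skipping any who report in the meantime.

Fix the true profile and a reference execution on it, independently of the sample. A \emph{phase} is a maximal run of rounds that start with the same set of schools having free seats. There are at most $m$ phases. Put $x_l=z^{2(m-1-l)}$ for $0\le l\le m-1$, and note that $x_0\le n/z$. For each $l\le m-2$, cut every phase into \emph{$l$-blocks} of $x_l$ consecutive rounds, the last one possibly shorter. There are at most $n/x_l+m$ such blocks.

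An \emph{$(a,b)$-step} of a round is an agent of its cycle to whom $a$ points and who points to $b$. A round is \emph{bad} if
\begin{itemize}
\item[(i)] some school of its cycle has fewer than $mx_0$ free seats at its start; or
\item[(ii)] for some $l\le m-2$, it has an $(a,b)$-step that is followed, within its $l$-block, by fewer than $mx_{l+1}$ sampled $(a,b)$-steps.
\end{itemize}
At most $m^2x_0\le m^2n/z$ rounds satisfy (i). For (ii), fix $l$, $(a,b)$ and an $l$-block, and scan its $(a,b)$-steps backwards until $mx_{l+1}$ sampled ones have been seen or the block ends. This covers all offending steps, and takes at most $mx_{l+1}z=mx_l/z$ steps in expectation. The sum over the $l$-blocks is at most $m(m+1)n/z$. So the expected number of bad rounds is at most $(m^5-m^3+m^2)n/z$.

Consider a history at which a batch is formed. Let $s$ be the first round of the reference execution that contains an unreported agent, say $i$. The cycle of round $s$ is present after rounds $1,\dots,s-1$, and persists while other cycles are removed. So the batch contains all its unreported agents, and different batches have different values of $s$. We claim that round $s$ is bad.

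Suppose not, and write its cycle as
\[
a_0\to i_0\to a_1\to\dots\to a_{c-1}\to i_{c-1}=i\to a_0,\qquad c\le m.
\]
Among the agents who remain after round $s-1$, let $P_l$ consist of the $mx_l$ of highest priority at $a_l$ (or all of them, if there are fewer). Take any consistent profile. It has an execution that begins with the same $s-1$ rounds. Stop this execution after the round in which $a_0$ fills, or at its end if $a_0$ never fills. Let $C$ be the set of agents who have left.

We show by induction that $P_l\subseteq C$ for $l\le c-1$. Whenever a school gives out a seat, its top remaining agent leaves. As (i) fails, this gives $P_0\subseteq C$. Assume that $P_l\subseteq C$ with $l\le c-2$. As (ii) fails, at least $mx_{l+1}$ sampled $(a_l,a_{l+1})$-steps follow round $s$ in its $l$-block. These agents belong to $P_l$, because a round removes at most $m$ agents. They have reported, and $a_{l+1}$ is their favorite among the schools that are not full after round $s-1$. So, when we stop, either they have all received $a_{l+1}$, or $a_{l+1}$ is full. In both cases $a_{l+1}$ has given out at least $mx_{l+1}$ seats since round $s-1$, and $P_{l+1}\subseteq C$.

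In particular $i\in C$, and therefore $a_0$ is safe for $i$. A school that is full after round $s-1$ has the same occupants in all consistent profiles, so it is not in $A$. Among the other schools, $a_0$ is the true favorite of $i$. This contradicts \eqref{eq:quiet} and proves the claim.

The expected number of summoned agents is thus at most $n/z+m(m^5-m^3+m^2)n/z\le m^6n/z$. Finally, $z\ge n^{1/(2m-1)}/2$.
\end{proof}

\paragraph{Housing markets.}
To see where the exponent comes from, take four equal queues, and suppose that the owners of each school want the next one, cyclically. Verify the last $k$ owners of school $1$. Their reports prove that the first $k$ owners of school $2$ leave by the time school $1$ fills. Now verify the $k$-th owner of school $2$. Until she leaves, her report proves that schools $1$ and $2$ are safe for the head of queue $3$. That agent has only one school in doubt, so an offer reveals her first choice without verification, and the rest of the cycle follows in the same way. One new check every $k$ rounds suffices, and the total $O(k+n/k)$ is best for $k=\sqrt n$. With more schools, the chain of verified agents gets longer. The work below is needed to find such chains on arbitrary profiles.

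For the rest of this section, fix a housing market. By induction on the rounds, each school has as many free seats as remaining owners, and points to the first of them. Call $C$ an \emph{initial set} if it is the set of agents who have left after some round of an execution on a consistent profile. Then
\begin{equation}\label{eq:balance}
\text{$C\cap Q_a$ is a prefix of $Q_a$, and exactly $|C\cap Q_a|$ members of $C$ receive $a$.}
\end{equation}
This is a discrete form of the trade balance of \citet{LL}.

We need three notions, all relative to the current history. Let $X$ be a nonempty set of schools.
\begin{itemize}
\item Agent $i$ is \emph{$X$-early} if, in every execution on every consistent profile, she leaves no later than the first round in which a school of $X$ fills. This implies $X\subseteq G_i$. Every owner of $a$ is $\{a\}$-early.
\item Agent $i$ is \emph{opaque} if she has not reported and $|G_i|\le m-2$. Otherwise she is \emph{transparent}.
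\item Agent $i$ is a \emph{witness for $X$} if she has reported, is $X$-early, and her favorite school in $A\cup G_i$ belongs to $A\setminus X$.
\end{itemize}
An agent who is $X$-early, or transparent, remains so. Put $\Gamma=3m^3$ and $K=\Gamma^{m+1}$. The next lemma extends a chain by one school. Its counting argument is in the spirit of the least action principle for abelian networks \citep{BL}, with an error term for schools whose seats are almost all accounted for.

\begin{lemma}\label{lem:grow}
Consider a quiet history and an integer $w\ge1$ with $Kw\le T$.
\begin{itemize}
\item[(a)] If $A\ne\emptyset$, then some agent is opaque.
\item[(b)] Suppose that a queue contains more than $Kw$ opaque agents and, behind these, $Kw$ witnesses for $X$. Then, for some school $k\notin X$, some queue contains $w$ opaque agents who are $(X\cup\{k\})$-early.
\end{itemize}
\end{lemma}
\begin{proof}
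As there are $m$ schools, we can choose $\theta\in\{w,\Gamma w,\dots,\Gamma^mw\}$ such that no $r_a$ lies in $[\theta,\Gamma\theta)$. Let
\[
B=\{a:r_a\ge\Gamma\theta\},\qquad e=m\theta,\qquad y=(m+2)e.
\]
Since $m\ge3$, we have
\begin{equation}\label{eq:constants}
(m+1)(y+e)<\Gamma\theta\le Kw\le T.
\end{equation}
In particular, $A\subseteq B$.

The \emph{target} of a transparent agent $i$ is her favorite school in $B\cup G_i$. It is the same in all consistent profiles. Indeed, if $i$ has not reported, then by \eqref{eq:quiet} exactly one school is missing from $G_i$, and this school is in $A$ and is her first choice. Opaque agents have no target. In a consistent profile, an agent is \emph{lucky} if she prefers her school to her target. Her school then lies outside $B\cup G_i$. Since $r_a<\theta$ for $a\notin B$, at most $e$ agents are lucky.

Fix $k\in B$. We grow a set $Z$ of agents, starting from $Z=\emptyset$. Write $[\cdot]$ for the indicator of a condition, and put
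\[
d_a=y\,[a=k]+|\{i\in Z:\text{$i$ has target $a$}\}|-|Z\cap Q_a|.
\]
While some $a$ has $d_a>0$ and $Q_a\not\subseteq Z$, add the first agent of $Q_a\setminus Z$ to $Z$. Throughout, $Z$ is a union of prefixes, all $d_a$ are nonnegative, and $Z$ has exactly $y-\sum_ad_a$ opaque members. From now on, $Z$ and $d_a$ denote the final values.

We first compare $Z$ with an arbitrary initial set $C$. Let $J=\{a:Z\cap Q_a\not\subseteq C\}$, and let $\nu(U)$ count the members of a set $U$ whose target is in $J$. A school of $J$ still has a free seat after $C$ has left. So a member of $C$ with target in $J$ either receives her target or is lucky. By \eqref{eq:balance} and by $d_a\ge0$, respectively,
\[
\sum_{a\in J}|C\cap Q_a|\ge\nu(C)-e,
\qquad
\sum_{a\in J}|Z\cap Q_a|\le y\,[k\in J]+\nu(Z).
\]
The second sum exceeds the first by exactly $|Z\setminus C|$. Hence
\begin{equation}\label{eq:count}
|Z\setminus C|-\nu(Z\setminus C)\le e+y\,[k\in J]-\nu(C\setminus Z).
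\end{equation}
The left side counts the members of $Z\setminus C$ who are opaque or have a target outside $J$.

Next we show that $d_b=0$ for every $b\in B$. Otherwise $Q_b\subseteq Z$, and the set $U$ of members of $Z$ with target $b$ has more than $q_b-y$ elements. In any execution on a consistent profile, let $C$ be the initial set that ends with the round in which $b$ fills. Then $b\notin J$, and \eqref{eq:count} gives $|U\setminus C|\le y+e$. Obtain $U'$ from $U$ by deleting its last $y+e$ members in each queue (all of them, if there are fewer). As $C$ is a union of prefixes, $U'\subseteq C$. The set $U'$ does not depend on the execution or the profile, so $b$ is safe for its members. In every consistent profile they all receive $b$, apart from at most $e$ lucky ones. Therefore
\[
r_b\le q_b-|U'|+e<(m+1)(y+e),
\]
which contradicts $b\in B$ by \eqref{eq:constants}.

If $a\notin B$ and $d_a>0$, then $q_a+d_a$ members of $Z$ have target $a$, and $a$ is safe for them. In any consistent profile, at least $d_a$ of them are lucky. Thus $\sum_ad_a\le e$, and the number of opaque members of $Z$ is between $y-e=(m+1)e$ and $y$. Taking $k\in A$ proves (a).

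For (b), the target of a witness is either her favorite in $A\cup G_i$ or a school of $B\setminus G_i$. In both cases it lies in $B\setminus X$. By \eqref{eq:constants}, at least $y$ of the given witnesses share a target $k$. Build $Z$ for this $k$. It contains none of the given witnesses, because it is a union of prefixes with at most $y<Kw$ opaque members.

In any execution on a consistent profile, let $C$ be the initial set that ends with the first round in which a school of $X\cup\{k\}$ fills. If $k\in J$, then $k$ is not full, so a school of $X$ is. The witnesses then belong to $C\setminus Z$, and $\nu(C\setminus Z)\ge y$. So the right side of \eqref{eq:count} is at most $e$ whether or not $k\in J$, and at most $e$ opaque members of $Z$ lie outside $C$. Some queue contains at least $(m+1)e/m\ge e+w$ opaque members of $Z$. The first $w$ of them belong to every such $C$, that is, they are $(X\cup\{k\})$-early.
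\end{proof}

\begin{proof}[\underline{Proof of Theorem~\ref{thm:housing}}]
Let $z=n^{1/(m-2)}$ and $L=n/z=z^{m-3}$. Put $w_h=\lceil z^{m-1-h}\rceil$ for $2\le h\le m-1$, and $T=Kw_2\le2KL$.

Agents are summoned by a recursive procedure $\textsc{Clear}(X,W)$. Its \emph{level} is $h=|X|\le m-2$, and $W$ is a set of agents of one queue who are opaque and $X$-early when the call starts. Let $c_h=Kw_{h+1}$. While $W$ contains an opaque agent, the call does the following.
\begin{enumerate}
\item If at most $c_h$ members of $W$ are opaque, or if fewer than $c_h$ of the agents summoned by this call are currently witnesses for $X$, it summons the last opaque member of $W$.
\item Otherwise, Lemma~\ref{lem:grow}(b) with $w=w_{h+1}$ gives a school $k$ and a set $W'$ of $w_{h+1}$ agents, and it calls $\textsc{Clear}(X\cup\{k\},W')$.
\end{enumerate}
An agent summoned inside a recursive call is attributed to that call only. After each summons, offers are made until the history is quiet. If $A$ has changed, all active calls are abandoned. Whenever no call is active and some queue $Q_a$ has opaque members, we call $\textsc{Clear}(\{a\},W)$ on the set $W$ of these members.

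The lemma applies in step 2, since the agents summoned by a call stand behind all members of $W$ who are still opaque. Step 2 never occurs at level $m-2$, since it would produce an opaque agent with $m-1$ safe schools. Every summons lowers the number of opaque agents, so eventually none is left. Then $A=\emptyset$ by Lemma~\ref{lem:grow}(a), and everybody has reported by \eqref{eq:quiet}. So the mechanism is well defined and Lemma~\ref{lem:scheme} applies.

We claim that an agent $i$ summoned by a call is a witness for $X$ at every later iteration of that call, unless she is exceptional. Let $G$ be her safe set when she is summoned. By \eqref{eq:quiet}, her favorite school $a$ in $A\cup G$ lies in $A\setminus G\subseteq A\setminus X$. The set $A$ is the same at every iteration. So she can fail to be a witness only if a school that she prefers to $a$ has become safe. Her final school is then better than $a$, and thus outside $A\cup G$, which makes her exceptional.

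Hence, once a call has summoned $c_h$ non-exceptional agents, it summons again only when at most $c_h$ members of $W$ are opaque. In all, it summons at most $2c_h\le4KL$ non-exceptional agents.

The set $A$ changes at most $m$ times, so at most $m$ calls are abandoned at each level. A completed call leaves all of $W$ transparent. So at most $m$ calls are completed at level $1$, and at most $n/w_h$ at a level $h\ge2$, where
\[
2c_h\,\frac{n}{w_h}\le4Kz^{m-2-h}\,\frac{n}{z^{m-1-h}}=4KL.
\]
Each of the $m-2$ levels therefore summons at most $8mKL$ non-exceptional agents. Adding at most $mT\le2mKL$ exceptional agents gives a total of at most $8m^2KL$.
\end{proof}

\section{Lower bounds}
We now show that the exponent of Theorem~\ref{thm:housing} cannot be lowered. We treat the number of verified agents and the size of the fines together. For $0\le\varepsilon<\gamma$, call agent $i$ \emph{deterred} at a terminal history if $F\pi_i\ge\gamma-\varepsilon$. Every deterred agent is verified.

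\begin{theorem}\label{thm:lower}
For all $n\ge m\ge3$, there are a housing market and a profile $\tp^*$ with the following property. For $0\le\varepsilon<\gamma$, every $\varepsilon$-OSP mechanism that implements TTC has at least
\[
\tfrac16\lfloor n/m\rfloor^{1-1/(m-2)}
\]
deterred agents on $\tp^*$, for every outcome of its coins.
\end{theorem}

Fix an $\varepsilon$-OSP mechanism implementing some rule $f$, an outcome of its coins, and a profile $\tp^*$. Follow the truthful play of $\tp^*$; deterrence refers to its terminal history. A type of $i$ is \emph{alive} at a history of this play if it prescribes the same actions as $t_i^*$ at all earlier moves of $i$. It \emph{dies} at the first move at which it prescribes a different action.

\begin{lemma}\label{lem:die}
Suppose that $i$ is not deterred, and that a type $t_i$ that ranks $f_i(\tp^*)$ second dies at history $v$. If all types of $\tp_{-i}$ are alive at $v$, then $f_i(t_i,\tp_{-i})$ is one of the first two choices of $t_i$.
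\end{lemma}
\begin{proof}
Both $(t_i,\tp_{-i})$ and $\tp^*$ reach $v$, where the strategies of $t_i$ and $t_i^*$ first differ. Let $u$ be the valuation of $t_i$ for her second choice. Imitating $t_i^*$ against $\tp^*_{-i}$ gives her at least $u-F\pi_i>u-\gamma+\varepsilon$. Truthful play against $\tp_{-i}$ must therefore give her more than $u-\gamma$.
\end{proof}

\paragraph{Optimality of the exponent.}
We use the cyclic profile described earlier. If few agents are deterred, there is a position in the queues beyond which they are sparse at every scale; we find it as in Riesz's rising sun lemma. We then show that no chain of promises can get past this position.

\begin{proof}[\underline{Proof of Theorem~\ref{thm:lower}}]
Let $q=\lfloor n/m\rfloor$, and number the schools $1,\dots,m$, modulo $m$. Each queue has $q$ agents, in \emph{rows} $1,\dots,q$. The other $n-mq$ agents are additional owners at the front of queue $1$. They rank school $1$ first in all the profiles below, so they can leave at once, and we ignore them.

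In $\tp^*$, each owner of $a$ ranks $a+1$ first, and TTC gives her this school. For $1\le h\le m-2$, her \emph{$h$-th type} is a fixed ranking with $a-h$ first and $a+1$ second.

Let $\rho=q^{-1/(m-2)}/6$. Then $\rho\le1/6$ and $\rho^{m-2}q=6^{-(m-2)}\le1/(2m)$. Let $M(x)$ be the number of rows among the first $x$ that contain a deterred agent. Suppose, for a contradiction, that $M(q)<\rho q$. Choose $\xi\in\{0,\dots,q\}$ to maximize $M(\xi)-\rho\xi$. Then $\xi<q$, and
\begin{equation}\label{eq:sparse}
M(x)-M(\xi)\le\rho(x-\xi)\qquad\text{for }\xi\le x\le q.
\end{equation}
Put $g_h=\rho^hq+1$ for $1\le h\le m-3$, and $g_{m-2}=0$. We claim that the $h$-th type of an undeterred agent in a row beyond $\xi+g_h$ never dies.

Otherwise, consider the first history $v$ at which such a type dies, for any $h$. By rotating the names of the schools, assume that it is the $h$-th type of an agent $i$ of queue $m$. Its first two choices are $j=m-h$ and $1$, where $2\le j\le m-1$. Define a profile as follows.
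\begin{itemize}
\item Agent $i$ has her $h$-th type.
\item For $j\le b\le m-1$, the undeterred agents of queue $b$ in rows beyond $\xi+g_{b-1}$ have their $(b-1)$-th types. These rank school $1$ first, and they are alive by the choice of $v$.
\item Everybody else has her type in $\tp^*$.
\end{itemize}
Let $x_j=q$. For $j\le b\le m-1$, let $x_{b+1}$ count the agents among the first $x_b$ of queue $b$ who rank $b+1$ first. Each of them is deterred or is in a row at most $\xi+g_{b-1}$. With $u_b=\max\{x_b-\xi,0\}$, inequality \eqref{eq:sparse} gives $u_{b+1}\le g_{b-1}+\rho u_b$. Iterating $h$ times,
\begin{align*}
u_m&\le\rho^hq+\sum_{l=0}^{h-1}\rho^lg_{m-2-l}
=\rho^hq+\sum_{l=1}^{h-1}\bigl(\rho^{m-2}q+\rho^l\bigr)\\
&\le\rho^hq+\frac{m-3}{2m}+\frac15.
\end{align*}
If $h\le m-3$, this is less than $g_h$. If $h=m-2$, it is less than $1$, and so the integer $u_m$ is $0$. In both cases $x_m\le\xi+g_h$, and $i$ is not among the first $x_m$ agents of her queue.

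Run TTC on this profile for $q$ rounds, always following the pointers from school $1$. No school is full before the last of these rounds ends, so every agent points to her first choice. Each cycle visits schools $1,2,\dots,b$ for some $b\ge j$ and returns to $1$. Each school $b\ge j$ is visited exactly $x_b$ times, and $i$ is never reached. After these rounds, schools $1$ and $j$ are full while $i$ remains. This contradicts Lemma~\ref{lem:die} and proves the claim.

By \eqref{eq:sparse}, row $\xi+1$ contains no deterred agent. Take the agent of queue $1$ in this row. Her $(m-2)$-th type, which ranks school $3$ first, never dies. So if she alone switches to this type, the mechanism still gives her school $2$. But after the first $\xi$ rows have left, she lies on a cycle through schools $1,3,\dots,m$, and TTC gives her school $3$. This contradiction shows that $M(q)\ge\rho q$.
\end{proof}

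\paragraph{Fines against checks.}
In the mechanism of Theorem~\ref{thm:housing}, we may use any fine $F\ge1$ and check each verified agent with probability $1/F$, since this leaves the expected fines unchanged. Conversely, a deterred agent is checked with probability at least $(\gamma-\varepsilon)/F$. So, for fixed $m$ and $\gamma$ and for every $F\ge1$, the optimal worst-case expected number of checks of an OSP implementation of TTC in housing markets is
\[
\Theta\bigl(n^{1-1/(m-2)}/F\bigr).
\]
The general mechanism of \citet{FV} makes $n/F$ checks in expectation.

\paragraph{Deferred acceptance.}
An assignment is \emph{stable} if every school that an agent prefers to her own assignment is filled with agents of higher priority. Deferred acceptance returns the stable assignment that all agents weakly prefer to every other one \citep{GS}. For this rule, a bounded number of schools does not lead to sublinear verification.

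\begin{proposition}\label{prop:da}
For $n=6q$, there are a housing market with six schools and a profile on which every $\varepsilon$-OSP mechanism implementing deferred acceptance, with $0\le\varepsilon<\gamma$, has at least $n/6$ deterred agents for every outcome of its coins.
\end{proposition}
\begin{proof}
There are three pairs of schools $(a_s,b_s)$, with $s$ taken modulo $3$, and each school has $q$ owners. At $a_s$, the owners of $a_{s-1}$ come immediately after the owners of $a_s$. In $\tp^*$, every agent ranks the other school of her pair first and her own school second, and receives her first choice. An owner of $a_s$ also has an \emph{alternative} type, which begins with $a_{s+1},b_s,a_s$.

By stability, nobody receives a school worse than her own. So an agent who keeps her type from $\tp^*$ stays within her pair. We also use the following observation. Suppose that all $2q$ owners of pair $s$ stay within the pair, and that some owner of $a_{s-1}$ has her alternative type. This agent does not receive $a_s$, so stability excludes the owners of $b_s$ from $a_s$. Hence every owner of pair $s$ receives her own school.

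If a single owner of $a_s$ switches to her alternative type, the observation for pair $s+1$ shows that the outcome changes. So all alternative types die during the play of $\tp^*$. Choose $s$ such that the owners of $a_s$ are the first group whose alternative types have all died. When the alternative type of an owner $i$ of $a_s$ dies, that of some owner $i'$ of $a_{s-1}$ is alive. Let only $i$ and $i'$ switch. Pair $s+1$ is filled by its owners, so $i$ stays within pair $s$. By the observation she receives $a_s$, her third choice. Lemma~\ref{lem:die} shows that $i$ is deterred, and this holds for all $q$ owners of $a_s$.
\end{proof}

\section{Conclusions}
Neither TTC nor deferred acceptance is OSP, but the amount of verification they need tells them apart. With a fixed number of schools, TTC needs a vanishing fraction of the agents to be verified, whereas deferred acceptance may need a constant fraction. For housing markets, the worst-case exponent for TTC is exactly $1-1/(m-2)$.

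For arbitrary priorities, our bounds place the exponent between $1-1/(m-2)$ and $1-1/(2m-1)$. We do not know whether overlapping priorities really make the problem harder. It would also be interesting to replace the factor $m^{O(m)}$ of Theorem~\ref{thm:housing} by a polynomial. Finally, our lower bounds use that the outcome is always correct, and they leave open how much is saved by allowing a small probability of error.

\end{document}
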